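\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\date{}

\begin{document}

\begin{center}
{\Large\textbf{Negative Mass Counts Levels: the Complexity of Multilevel Filtering for L\'evy-driven Stochastic Differential Equations}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
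A multilevel particle filter returns a signed measure, with up to one unit of negative mass for each level beyond the first. We determine what each unit is worth, over all randomized algorithms. The signal solves a L\'evy-driven stochastic differential equation (SDE) with a bounded Lipschitz coefficient and a known initial law of bounded support. Test functions and likelihoods are bounded and Lipschitz, the likelihoods are bounded away from zero, and the number of observations is fixed. Cost is the number of evaluations of the coefficient.

Fix a square integrable driver of index $\alpha\in(0,2]$ with four independent non-degenerate components, and let $\beta=4/\alpha-1$. In the worst case over models of all state dimensions, the least cost of mean square error $\eps^2$ with negative mass at most $m$ is of exact order
\[
\eps^{-2-2/(\beta+\beta^2+\dots+\beta^{\lfloor m\rfloor+1})}.
\]
A telescoping sum with $\lfloor m\rfloor+1$ levels attains it. Cost $\eps^{-2}$ up to logarithms requires negative mass of order $\log\log(1/\eps)$ if $\alpha<2$, and of order $\log(1/\eps)/\log\log(1/\eps)$ if $\alpha=2$. In a fixed dimension $d$, and in the worst case over drivers of index at most $\alpha\le1$ with bounded fourth moment, cost $\cO(\eps^{-2})$ is possible if and only if $d+2\le2\beta^{\lfloor m\rfloor+1}$.
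\end{abstract}

\section{Introduction}\label{sec:intro}

SDEs driven by L\'evy processes are standard models in finance, insurance and tracking for quantities that move by jumps. When such a signal is observed with noise, the object to compute is a probability measure, the filter. A particle filter approximates it by another probability measure. The multilevel particle filter (MLPF) of \cite{JKLZ}, adapted to L\'evy-driven signals by Jasra, Law and Osei \cite{JLO}, returns one probability measure plus $L$ differences of probability measures. When the small jumps are not too active, it reaches mean square error (MSE) $\eps^2$ at cost $\cO(\eps^{-2})$, well below the cost of the particle filter. Its output is a signed measure, whose negative part can have mass as large as $L\asymp\log(1/\eps)$.

Negative weights are a recurring difficulty. Estimates of positive quantities can be negative, as noted in \cite{JLO}, and a signed measure cannot be sampled from. Remedies include resampling from the total variation measure \cite{HB}, rebuilding an ensemble from quantiles \cite{GC} and clipping the estimate \cite{GS}. A rule with total mass one and negative mass $m$ can also amplify errors in the integrand by the factor $1+2m$. One would like to know whether some other algorithm has the multilevel cost and only a little negative mass.

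We show that in the worst case none has, and we find the exact trade-off. We consider every randomized algorithm that evaluates the coefficient of the SDE at adaptively chosen points and returns a signed measure. No hierarchy of discretizations is imposed on it. The coefficient, likelihoods and test functions satisfy the boundedness and Lipschitz conditions of \cite{JLO}. Let $\alpha\in(0,2]$ be the index of the driver and $\beta=4/\alpha-1$.

Theorem \ref{thm:main} concerns a fixed square integrable driver with four independent non-degenerate components, and the worst case over all state dimensions. If the negative mass is at most $m$ and $k=\lfloor m\rfloor$, the optimal cost exponent is
\[
2+\frac{2}{\beta+\beta^2+\dots+\beta^{k+1}}.
\]
This is the exponent of a telescoping estimator with $k+1$ well-chosen levels. A fraction of a unit of negative mass therefore gains nothing, and each whole unit gains exactly as much as one more level. In this sense the theorem is a converse to the multilevel complexity theorem. Corollary \ref{cor:loglog} gives the growth of negative mass that is necessary and sufficient for cost $\eps^{-2}$ up to logarithms. Theorem \ref{thm:fixed} shows that the integer steps persist in a fixed dimension $d$, in the worst case over drivers of index at most $\alpha\le1$ with bounded fourth moment. There the negative mass needed for cost $\cO(\eps^{-2})$ grows like $\log d/\log\beta$.

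The results have three restrictions. First, cost counts evaluations of the coefficient. The lower bounds thus apply to running time, but the upper bounds do not charge for simulating the driver. Second, the lower bounds are worst-case statements. The hard models are degenerate and depend on $\eps$, and they start from a known initial law, whereas the signal of \cite{JLO} starts from a point. Third, constants depend on the number of observations, as they do in \cite{JLO}.

Multilevel Monte Carlo is due to Heinrich \cite{Hei} and Giles \cite{Gil}, and a two-level method was analysed in \cite{Keb}. L\'evy-driven equations are treated in \cite{DH,Der,DL}. The recent multilevel filters of \cite{ZJ,BDJ} improve the coupling between levels and keep the telescoping sum. The closest earlier result that we know is in \cite{CDMR}. For Lipschitz functionals of a diffusion path, it shows that evaluating the functional on one fixed subspace costs $\eps^{-4}$, and on varying subspaces $\eps^{-2}$, up to logarithms. That restriction concerns the nodes, and says nothing about the weights. The cost of computing a quadrature formula from evaluations of the coefficients is studied for deterministic algorithms in \cite{MRY}. We know of no published lower bound in terms of negative mass.

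The difficulty is to find levels inside an algorithm that was not built with any. We use models whose trajectories carry labels, with information hidden at $k+1$ scales for each label. At each scale, a cheap algorithm can learn only a few labels, and it must put a unit of mass on these. At the next coarser scale, the same mass must be spread over far more labels. The excess on the few labels has to be cancelled, and the cancellations for different scales take place on disjoint parts of the measure. Proposition \ref{prop:count} makes this precise. The models use two classical devices: bumps with random signs \cite{Bak}, and directions hidden in a space of high dimension \cite{NY}.

Section \ref{sec:sde} gives the assumptions on the signal and a discretization. Section \ref{sec:filter} defines the computational problem, presents the optimal algorithms and states the theorems. Section \ref{sec:examples} evaluates the exponents in examples. The supporting results are proved in Appendix \ref{app}.

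\section{Approximating L\'evy-driven SDEs}\label{sec:sde}

Fix an integer $n\ge1$. The signal is the solution of
\begin{equation}\label{eq:sde}
dY_t=a(Y_{t-})\,dX_t,\qquad Y_0\sim\pi_0,\qquad 0\le t\le n,
\end{equation}
where $a:\bbR^d\to\bbR^{d\times d'}$ and $X$ is a $d'$-dimensional L\'evy process independent of $Y_0$. We write $|\cdot|$ for the Euclidean and operator norms, and $|\cdot|_\infty$ for the maximum norm.

\subsection{L\'evy Processes}

Let $X$ be square integrable, with L\'evy measure $\nu$, Gaussian covariance $\Sigma$ and mean $b=\bbE X_1$. The drift that remains when the jumps larger than $r$ are removed is $b_r=b-\int_{|x|>r}x\,\nu(dx)$.

\begin{assumption}\label{ass:main}
For given constants $K\ge1$ and $\alpha\in(0,2]$:
\begin{itemize}
\item[\rm(i)] $|a(y)|\le K$ and $|a(y)-a(y')|\le K|y-y'|$ for all $y,y'$, and $\pi_0$ is supported in $\{|y|\le K\}$;
\item[\rm(ii)] $|b|+\operatorname{tr}\Sigma+\int|x|^2\nu(dx)\le K$;
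\item[\rm(iii)] for $0<r\le1$,
\[
\nu(|x|>r)+\frac1{r^2}\Big(\operatorname{tr}\Sigma+\int_{|x|\le r}|x|^2\nu(dx)\Big)+\frac{|b_r|}{r}\le Kr^{-\alpha}.
\]
\end{itemize}
\end{assumption}

The left side of (iii) is Pruitt's function \cite{Pru}, and (iii) is what we mean by index at most $\alpha$. Every square integrable L\'evy process satisfies (ii) and (iii) with $\alpha=2$ and some $K$. For the lower bound with a fixed driver, we need the index to be attained in four components.

\begin{assumption}\label{ass:nondeg}
The components $X^1,\dots,X^4$ are independent, and there is a $c_0>0$ such that $|\bbE e^{\mathrm iuX_1^q}|\le e^{-c_0|u|^\alpha}$ for $|u|\ge1$ and $q=1,\dots,4$.
\end{assumption}

Throughout,
\[
\beta=\frac4\alpha-1\ge1,\qquad B_k=\beta+\beta^2+\dots+\beta^{k+1}.
\]

\subsection{Numerical Approximation of the Signal}

Algorithm \ref{alg:euler} is a jump-adapted Euler scheme with exact increments, as in \cite{DL}. We add a correction of the drift term at random times, in the spirit of randomized solvers for ordinary differential equations \cite{HM}.

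\begin{algorithm}[!ht]
\caption{Discretization with rate $\lambda\ge1$}\label{alg:euler}
\begin{enumerate}
\item Set $\delta=\lambda^{-1/\alpha}$. Let $J_t$ be the sum of the jumps of $X$ in $[0,t]$ of norm larger than $\delta$. Draw an independent Poisson process $P$ of rate $\lambda$, and set $Z=J+\lambda^{-1}b_\delta P$.
\item If $J$ and $P$ together have more than $2(K+1)n\lambda$ jumps in $[0,n]$, set $Y^\lambda\equiv Y_0$ and stop.
\item Let $0=T_0<T_1<\cdots$ list the integers, the multiples of $1/\lambda$ and the jump times of $J$ and $P$ in $[0,n]$. Set $Y_0^\lambda=Y_0$. Given $y=Y^\lambda_{T_p}$, compute
\[
y'=y+a(y)(X_{T_{p+1}-}-X_{T_p}),\qquad
Y^\lambda_{T_{p+1}}=y'+a(y)\Delta X_{T_{p+1}}+\big(a(y')-a(y)\big)\Delta Z_{T_{p+1}}.
\]
\end{enumerate}
\end{algorithm}

The scheme never uses more than $C\lambda$ evaluations of $a$. Lemma \ref{lem:strong} shows that, under Assumption \ref{ass:main},
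\begin{equation}\label{eq:strong}
\bbE\big(|Y_t^\lambda-Y_t|\wedge1\big)^2\le C\lambda^{-\beta},\qquad t=1,\dots,n.
\end{equation}
Both constants depend only on $K$, $n$ and $\alpha$.

\section{Multilevel Filters with Bounded Negative Mass}\label{sec:filter}

We first define the filter and the class of algorithms. We then describe the algorithms that attain the upper bounds, and state the results.

\subsection{Filtering, Cost and Negative Mass}

Let $G_t$ be the likelihood of the observation at time $t=1,\dots,n$.

\begin{assumption}\label{ass:g}
For all $t,y,y'$, we have $K^{-1}\le G_t(y)\le K$ and $|G_t(y)-G_t(y')|\le K|y-y'|$.
\end{assumption}

The filter at time $n$ is
\[
\pi(f)=\frac{\bbE[\Lambda f(Y_n)]}{\bbE[\Lambda]},\qquad\Lambda=\prod_{t=1}^nG_t(Y_t).
\]
We define $\pi^\lambda$ and $\Lambda^\lambda$ in the same way from $Y^\lambda$. Test functions are measured by $\|f\|=\sup|f|+\operatorname{Lip}(f)$.

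An \emph{algorithm} is given $\eps$, $d$, $\pi_0$, the likelihoods and the law of $X$. It may use any random numbers and any measurable computation. It evaluates $a$ at points chosen one after another, stops almost surely, and returns a finite signed measure $\hat\pi$ with Jordan decomposition $\hat\pi^+-\hat\pi^-$. On a given model:
\begin{itemize}
\item its \emph{cost} is the expected number of evaluations of $a$;
\item its \emph{MSE} is $\sup_{\|f\|\le1}\bbE[(\hat\pi(f)-\pi(f))^2]$;
\item its \emph{negative mass} is $\bbE[\hat\pi^-(\bbR^d)]$.
\end{itemize}
Particle filters and multilevel particle filters are algorithms in this sense, whatever proposal or resampling method they use.

The complexity of a class of models is the infimum of the worst-case cost, over all algorithms with MSE at most $\eps^2$ and negative mass at most $m$ on the whole class. We consider two classes, both subject to Assumptions \ref{ass:main} and \ref{ass:g} with $K,\alpha,n$ fixed.
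\begin{itemize}
\item $\cC^X(\eps,m)$ is the complexity when the driver $X$ is fixed and $d,a,\pi_0,G_{1:n}$ vary.
\item $\cC_d(\eps,m)$ is the complexity when $d$ is fixed and $X,a,\pi_0,G_{1:n}$ vary, with $d'\le d$ and $\int|x|^4\nu(dx)\le K$.
\end{itemize}

\subsection{A Multilevel Filter with $k$ Corrections}

Let $0<\eps\le1$ and let $k\ge0$ be an integer. Take $\theta=0$ for the first class and $\theta=2/(d+2)$ for the second. Define
\begin{equation}\label{eq:E}
E=E_k(\theta)=2+\frac{2(1-\theta\beta^{k+1})_+}{B_k}\in[2,4]
\end{equation}
and the rates
\begin{equation}\label{eq:rates}
\lambda_{-1}=\eps^{-2\theta/\beta},\qquad
\lambda_i=\min\big\{\eps^{-2/\beta},\ \eps^{2-E}\lambda_{i-1}^\beta\big\},\quad 0\le i\le k.
\end{equation}
Solving the recursion gives $1\le\lambda_{-1}\le\dots\le\lambda_k=\eps^{-2/\beta}$ and
\begin{equation}\label{eq:balance}
\lambda_i\lambda_{i-1}^{-\beta}\le\eps^{2-E}\quad(0\le i\le k),\qquad\text{with equality if }E>2.
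\end{equation}
Given $N$ independent copies of $(Y_0,X)$, let $\pi^{\lambda,N}$ be the probability measure on the resulting $N$ values of $Y_n^\lambda$, with weights proportional to $\Lambda^\lambda$.

\begin{algorithm}[!ht]
\caption{Multilevel filter with $k$ corrections}\label{alg:ml}
\begin{enumerate}
\item Set $N_i=\lceil\eps^{-2}\lambda_{i-1}^{-\beta}\rceil$ for $0\le i\le k$.
\item If $\theta=0$, set $\hat\pi^{\rm base}=\pi^{\lambda_0,N_0}$. Otherwise obtain $\hat\pi^{\rm base}$ from Algorithm \ref{alg:thin}.
\item Using the same copies of $(Y_0,X)$ for the two terms of each difference, return
\[
\hat\pi=\hat\pi^{\rm base}+\sum_{i=1}^k\big(\pi^{\lambda_i,N_i}-\pi^{\lambda_{i-1},N_i}\big).
\]
\end{enumerate}
\end{algorithm}

Every term is a probability measure, so $\hat\pi^-(\bbR^d)\le k$.

\subsection{The Base Term in Fixed Dimension}

In fixed dimension the base term can be made cheaper. We simulate many coarse paths, sort their endpoints into cells, and refine only a sample from each cell. This is multi-phase sampling \cite{Ney}. Resampling from one level to the next appears in \cite{BJLTZ}, and the variance rate $M^{-1-2/d}$ for stratified resampling of $M$ particles appears in \cite{LWDL}.

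For $M\ge1$, let $\mathcal P_M$ be the partition of $\bbR^d$ into preimages, under $y\mapsto y/(1+|y|)$, of the cubes of a grid of mesh $M^{-1/d}$. Put $L=\lfloor\log_2\lambda_0\rfloor$ and, for $0\le l\le L$,
\[
\kappa_l=2^{l-L}\lambda_0,\qquad
M_l=\eps^{-2}\kappa_l^{-(1+\beta)/2}+\eps^{-2+2\theta}(\lambda_0/\kappa_l)^{1/2}.
\]
A particle consists of $Y_0$, $X$ and one auxiliary Poisson process for each rate $\kappa_l$. It determines $Y^{(l)}=Y_n^{\kappa_l}$ and $\Lambda^{(l)}=\Lambda^{\kappa_l}$, which are computed only when needed.

\begin{algorithm}[!ht]
\caption{Thinning and refining}\label{alg:thin}
\begin{enumerate}
\item Let $\bbQ_0$ be the empirical measure of $\lceil M_0\rceil$ independent particles.
\item For $l=0,\dots,L-1$, form the weighted sample $\bbQ_{l+1}$ as follows. For each cell $A\in\mathcal P_{M_{l+1}}$, set $p_A=\bbQ_l(\Lambda^{(l)}\mathbf 1_A(Y^{(l)}))$. If $p_A>0$, draw $n_A=\lceil M_{l+1}p_A\rceil$ particles independently from the law $p_A^{-1}\Lambda^{(l)}\mathbf 1_A(Y^{(l)})\,\bbQ_l$. Give each the weight $p_A/(n_A\Lambda^{(l)})$.
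\item Return $\hat\pi^{\rm base}(f)=\bbQ_L(\Lambda^{(L)}f(Y^{(L)}))/\bbQ_L(\Lambda^{(L)})$.
\end{enumerate}
\end{algorithm}

\subsection{Theoretical Results}

For $m\ge0$, set
\begin{equation}\label{eq:tau}
k=\lfloor m\rfloor,\qquad\tau=\frac{k+1-m}{8(k+1)(m+1)},\qquad\text{so that}\quad0<\tau\le\frac1{8(k+1)}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $X$ satisfy Assumptions \ref{ass:main}(ii)--(iii) and \ref{ass:nondeg}. For every $m\ge0$, as $\eps\to0$,
\[
\cC^X(\eps,m)\asymp\eps^{-E},\qquad E=2+\frac2{\beta+\beta^2+\dots+\beta^{\lfloor m\rfloor+1}}.
\]
More precisely, there are $c,C>0$, depending only on $K,n,\alpha,c_0$, such that for $0<\eps\le1$
\[
c\,\tau^{16}\eps^{-E}\le\cC^X(\eps,m)\le C(k+1)^5\eps^{-E},
\]
where the lower bound requires $\eps^{2-E}\ge C\tau^{-10}$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:ratio}, each of the $k+1$ terms in Algorithm \ref{alg:ml} estimates its target with root MSE at most $C\eps$. The targets add up to $\pi^{\lambda_k}$, and $|\pi^{\lambda_k}(f)-\pi(f)|\le C\eps$ for $\|f\|\le1$. The total root MSE is thus at most $C(k+1)\eps$. Since $N_i\le2\eps^{-2}\lambda_{i-1}^{-\beta}$, the cost is at most $C\sum_iN_i\lambda_i\le C(k+1)\eps^{-E}$, by \eqref{eq:balance}. Replacing $\eps$ by $\eps/(C(k+1))$ and using $E\le4$ gives the upper bound. The lower bound is Proposition \ref{prop:free}.
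\end{proof}

The constants are explicit in $m$, so we can let $m$ grow as $\eps$ decreases.

\begin{corollary}\label{cor:loglog}
Let $X$ be as in Theorem \ref{thm:main}, fix $q>5$, and write $\ell=\log(1/\eps)$. Let $m^*$ be the least integer $m$ for which $\cC^X(\eps,m)\le\eps^{-2}\ell^q$. As $\eps\to0$,
\[
m^*=\frac{\log\ell-\log\log\ell}{\log\beta}+\cO(1)\quad\text{if }\alpha<2,
\qquad m^*\asymp\frac\ell{\log\ell}\quad\text{if }\alpha=2.
\]
\end{corollary}

\begin{proof}
Let $\ell$ be large, and let $m=k$ be an integer with $B_k\le\ell$. Then $k+1\le\ell$, $\tau\ge1/(8\ell^2)$ and $\eps^{2-E}=e^{2\ell/B_k}$. If $B_k\le2\ell/((q+33)\log\ell)$, the lower bound of Theorem \ref{thm:main} applies and gives $\cC^X(\eps,k)\ge c\eps^{-2}\ell^{q+1}$. If $B_k\ge4\ell/((q-5)\log\ell)$, the upper bound gives $\cC^X(\eps,k)\le C\eps^{-2}\ell^{(q+5)/2}$. Since $B_{k+1}\le2\beta B_k$, it follows that $B_{m^*}\asymp\ell/\log\ell$. Finally, $B_k\asymp\beta^k$ if $\alpha<2$, and $B_k=k+1$ if $\alpha=2$.
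\end{proof}

In Theorem \ref{thm:main} the dimension of the hard model grows as $\eps$ decreases. In the next result it is fixed.

\begin{theorem}\label{thm:fixed}
Let $0<\alpha\le1$, $K\ge d$ and $m\ge0$. If $d+2\le2\beta^{k+1}$, then $\cC_d(\eps,m)=\cO(\eps^{-2})$. Otherwise, as $\eps\to0$,
\[
\cC_d(\eps,m)\asymp\eps^{-E},\qquad E=2+\frac2{B_k}\Big(1-\frac{2\beta^{k+1}}{d+2}\Big)>2.
\]
\end{theorem}

\begin{proof}
Run Algorithm \ref{alg:ml} with $\theta=2/(d+2)$. The corrections and the bias are bounded as in Theorem \ref{thm:main}, and Lemma \ref{lem:thin} covers the base term. This gives cost $\cO(\eps^{-E_k(\theta)})$ in both cases. The lower bound is Proposition \ref{prop:fixed}.
\end{proof}

\section{Examples}\label{sec:examples}

We evaluate the exponents for two families of drivers. The values come from the theorems, and no simulations are reported.

\subsection{Truncated Stable Noise}

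Let $X$ consist of four independent copies of the symmetric pure jump process with L\'evy measure $|x|^{-1-\alpha}\mathbf 1_{\{|x|\le1\}}dx$, where $0<\alpha<2$. The experiments of \cite{JLO} use one copy with $\alpha=1/2$. Here $b_r=0$, and Assumption \ref{ass:main}(iii) follows by integration. Assumption \ref{ass:nondeg} holds because $\int_{|x|\le1/|u|}(1-\cos ux)|x|^{-1-\alpha}dx$ is a positive multiple of $|u|^\alpha$.

Table \ref{tab} lists the exponents. They approach $2$ geometrically as the negative mass increases, but no bounded negative mass reaches $2$ uniformly in the dimension. The right half of the table refers to the worst case over drivers in Theorem \ref{thm:fixed}.

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c||c|c|c||c|c|c|}
\hline
&&\multicolumn{3}{c||}{$E-2$, all dimensions}&\multicolumn{3}{c|}{largest $d$ with cost $\cO(\eps^{-2})$}\\
$\alpha$&$\beta$&$k=0$&$k=1$&$k=2$&$k=0$&$k=1$&$k=2$\\\hline\hline
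$1/2$&$7$&$2/7$&$1/28$&$2/399$&$12$&$96$&$684$\\\hline
$1$&$3$&$2/3$&$1/6$&$2/39$&$4$&$16$&$52$\\\hline
$3/2$&$5/3$&$6/5$&$9/20$&$54/245$&\multicolumn{3}{c|}{not determined}\\\hline
$2$&$1$&$2$&$1$&$2/3$&\multicolumn{3}{c|}{not determined}\\\hline
\end{tabular}
\end{center}
\caption{Theorems \ref{thm:main} and \ref{thm:fixed} when the negative mass is at most $m\in[k,k+1)$.}\label{tab}
\end{table}

\subsection{Diffusions}

Let $X$ be a four-dimensional Brownian motion, with time as a fifth component if a drift is wanted. Then $\alpha=2$, $\beta=1$ and
\[
\cC^X(\eps,m)\asymp\eps^{-2-2/(\lfloor m\rfloor+1)}.
\]
For $m<1$ the exponent is $4$. The familiar exponent $3$ of a single-level filter relies on weak order one, which needs more than the Lipschitz assumptions made here. By Corollary \ref{cor:loglog}, the negative mass of order $\log(1/\eps)$ carried by the usual multilevel estimator is necessary up to a factor $\log\log(1/\eps)$.

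\appendix

\section{Theoretical results}\label{app}

We prove the estimates for the algorithms first. We then give the counting argument and apply it to two families of models.

\subsection{Upper Bounds}

In this subsection Assumptions \ref{ass:main} and \ref{ass:g} hold and $\|f\|\le1$. Constants depend only on $K,n,\alpha$, except in Lemma \ref{lem:thin}, where they may also depend on $d$.

\begin{lem}\label{lem:strong}
The bound \eqref{eq:strong} holds. Consequently
\begin{equation}\label{eq:cons}
\|f(Y_n^\lambda)-f(Y_n)\|_{L^2}+\|\Lambda^\lambda-\Lambda\|_{L^2}+|\pi^\lambda(f)-\pi(f)|\le C\lambda^{-\beta/2}.
\end{equation}
\end{lem}

\begin{proof}
The number of jumps in step 2 of Algorithm \ref{alg:euler} is Poisson with mean at most $(K+1)n\lambda$. The algorithm stops there with probability at most $e^{-c\lambda}\le C\lambda^{-\beta}$. It is therefore enough to treat the scheme $\bar Y$ obtained by omitting step 2.

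Write $X_t-J_t=b_\delta t+M_t$, where $M$ is a martingale. Since $\delta^{-\alpha}=\lambda$, Assumption \ref{ass:main}(iii) gives $\bbE|M_1|^2\le K\lambda\delta^2$ and $|b_\delta|\le K\lambda\delta$. Hence
\[
X_t-Z_t=M_t-\lambda^{-1}b_\delta(P_t-\lambda t)
\]
is a L\'evy martingale with $\bbE|X_1-Z_1|^2\le C\lambda\delta^2$.

Set $\bar Y_t=\bar Y_{T_p}+a(\bar Y_{T_p})(X_t-X_{T_p})$ for $T_p\le t<T_{p+1}$. Let $\iota(t)$ be the last grid point strictly before $t$, and put $H_t=a(\bar Y_{t-})-a(\bar Y_{\iota(t)})$. Then $H$ is predictable and $d\bar Y_t=a(\bar Y_{\iota(t)})dX_t+H_t\,dZ_t$, so
\[
Y_t-\bar Y_t=\int_0^t\big(a(Y_{u-})-a(\bar Y_{u-})\big)dX_u+\int_0^tH_u\,d(X-Z)_u.
\]
The interval $(\iota(t),t)$ contains no jump of $J$ and lies in a deterministic interval of length $1/\lambda$. Doob's inequality gives
\[
\bbE|H_t|^2\le K^4\,\bbE|X_{t-}-X_{\iota(t)}|^2\le C\big(\lambda^{-2}|b_\delta|^2+\lambda^{-1}\bbE|M_1|^2\big)\le C\delta^2.
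\]
By the It\^o isometry and Assumption \ref{ass:main}(i)--(ii),
\[
\bbE|Y_t-\bar Y_t|^2\le C\int_0^t\bbE|Y_u-\bar Y_u|^2du+C\lambda\delta^4.
\]
Gronwall's lemma and $\lambda\delta^4=\lambda^{-\beta}$ prove \eqref{eq:strong}. The bound \eqref{eq:cons} follows because $f$ and the $G_t$ are bounded and Lipschitz, and $\Lambda,\Lambda^\lambda\ge K^{-n}$.
\end{proof}

\begin{lem}\label{lem:ratio}
For $1\le\lambda\le\lambda'$ and $N\ge1$, we have $\|(\pi^{\lambda,N}-\pi^\lambda)(f)\|_{L^2}\le CN^{-1/2}$. If both rates use the same copies of $(Y_0,X)$, then also
\[
\big\|(\pi^{\lambda',N}-\pi^{\lambda,N})(f)-(\pi^{\lambda'}-\pi^\lambda)(f)\big\|_{L^2}\le C\lambda^{-\beta/2}N^{-1/2}.
\]
\end{lem}

\begin{proof}
Put $V=\Lambda^\lambda$ and $U=V(f(Y_n^\lambda)-\pi^\lambda(f))$, and define $V',U'$ from $\lambda'$. The variables $U,U'$ are bounded and centred. By \eqref{eq:cons}, $\|U-U'\|_{L^2}+\|V-V'\|_{L^2}\le C\lambda^{-\beta/2}$. With bars denoting sample means, the first error is $\bar U/\bar V$ and the second is
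\[
\frac{\bar U'-\bar U}{\bar V'}+\frac{\bar U\,\bbE[V-V']}{\bar V\bar V'}+\frac{\bar U\,(\bar V-\bar V'-\bbE[V-V'])}{\bar V\bar V'}.
\]
All denominators are at least $K^{-2n}$. The claims follow from the variance of a sample mean, using $|\bar U|\le C$ in the last term.
\end{proof}

\begin{lem}\label{lem:thin}
Let $\alpha<2$, $\int|x|^4\nu(dx)\le K$ and $\theta=2/(d+2)$. Then Algorithm \ref{alg:thin} has cost at most $C\eps^{-E_k(\theta)}$, and $\|(\hat\pi^{\rm base}-\pi^{\lambda_0})(f)\|_{L^2}\le C\eps$.
\end{lem}

\begin{proof}
The partition $\mathcal P_M$ has at most $CM$ non-empty cells. We claim that the cell $A(y)$ containing $y$ satisfies
\[
\operatorname{diam}A(y)\wedge1\le C\omega(y),\qquad\omega(y)=\min\{1,M^{-1/d}(1+|y|)^2\}.
\]
This is trivial if $\sqrt d\,M^{-1/d}(1+|y|)>1/2$. Otherwise the derivative of the inverse map $z\mapsto z/(1-|z|)$ has norm $(1-|z|)^{-2}\le4(1+|y|)^2$ on the relevant cube, which proves the claim. The function $\omega$ is $2$-Lipschitz and bounded by one. Also $\bbE|Y_n|^4\le C$, by Kunita's inequality \cite[Theorem 4.4.23]{App} and the boundedness of $a$. Thus \eqref{eq:strong} gives
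\begin{equation}\label{eq:cell}
\bbE\big(\operatorname{diam}A(Y^{(l)})\wedge1\big)^2\le C(M^{-2/d}+\kappa_l^{-\beta}).
\end{equation}

Given the past, $\bbQ_{l+1}$ has mean $\bbQ_l$. So $\bbE\bbQ_l$ is the law of one particle, and $\bbQ_l(H)$ is a martingale for $H=\Lambda^{(L)}f(Y^{(L)})$. Fix a point $y_A$ in each cell. Since $p_A/n_A\le1/M_{l+1}$, the conditional variance of $\bbQ_{l+1}(H)$ is at most
\[
\frac1{M_{l+1}}\bbQ_l\Big(\Lambda^{(l)}\big(H/\Lambda^{(l)}-f(y_{A(Y^{(l)})})\big)^2\Big).
\]
Take expectations and apply \eqref{eq:cons} and \eqref{eq:cell}. This gives
\[
\operatorname{Var}\bbQ_L(H)\le\frac C{M_0}+C\sum_{l=0}^{L-1}\frac{\kappa_l^{-\beta}+M_{l+1}^{-2/d}}{M_{l+1}}\le C\eps^2.
\]
In the last step we bound $M_{l+1}$ below by each of its two terms in turn. The resulting sums are geometric, since $\beta>1$, and $(2-2\theta)(1+2/d)=2$. Using this for $f$ and for the constant function, together with
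\[
|(\hat\pi^{\rm base}-\pi^{\lambda_0})(f)|\le K^n\big(|\bbQ_L(H)-\bbE H|+|\bbQ_L(\Lambda^{(L)})-\bbE\Lambda^{(L)}|\big),
\]
proves the error bound.

The expected number of particles in $\bbQ_{l+1}$ is at most $M_{l+1}\bbE\Lambda^{(l)}+CM_{l+1}$, and each needs at most $C\kappa_{l+1}$ evaluations. The cost is therefore at most
\[
C\sum_{l=0}^LM_l\kappa_l\le C(\eps^{-2}+\eps^{-2+2\theta}\lambda_0).
\]
Since $\eps^{2\theta}=\lambda_{-1}^{-\beta}$, the cost bound follows from \eqref{eq:balance}.
\end{proof}

\subsection{Counting Negative Mass}

From now on $G_t\equiv1$, so $\pi$ is the law of $Y_n$. The driver and $\pi_0$ are fixed. The coefficient $a$ is random: it is a function of a finite family $U$ of independent variables, each uniform on a finite set. Expectations include the average over $U$.

Each evaluation of $a$ will be determined by a few of these variables, whose indices depend only on the evaluation point. We call these variables \emph{revealed}. Let $\cF$ be generated by the random numbers of the algorithm and by the variables revealed before it stops. Then $\hat\pi$ is $\cF$-measurable. Given $\cF$, the other variables are still independent and uniform, because changing them does not change the run. Each evaluation will be charged to at most one label $j\in\{1,\dots,N\}$, according to the evaluation point, and $Q_j$ is the number charged to $j$.

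We use the following fact several times. If functions with Lipschitz constant $C$ vanish outside pairwise disjoint open sets, then their sum has Lipschitz constant $C$. Indeed, a segment joining two of the sets contains a point that lies in neither.

\begin{proposition}\label{prop:count}
Let $k,\tau$ be as in \eqref{eq:tau}. Let $1\ge\sigma_{-1}\ge\dots\ge\sigma_k\ge\eps/\tau$ and $q_0,\dots,q_k>0$. Let $R_1,\dots,R_N$ be fixed disjoint open sets, and let
\[
1\ge F_{j,-1}\ge F_{j,0}\ge\dots\ge F_{j,k}\ge0
\]
be functions, possibly depending on $U$, that vanish outside $R_j$. Assume that:
\begin{itemize}
\item[\rm(a)] $\operatorname{Lip}(F_{j,i})\le1/\sigma_i$ for $-1\le i\le k$;
\item[\rm(b)] $\pi(R_j)\le\eps^2/\sigma_{-1}^2$ and $\sum_j\pi(F_{j,k})\ge1-\tau$, for every value of $U$;
\item[\rm(c)] $\bbE[F_{j,i}(y)\mid\cF]\le\tau$ on $\{Q_j<q_i\}$, for all $y$ and $0\le i\le k$.
\end{itemize}
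Suppose that, for every value of $U$, the algorithm has MSE at most $\eps^2$, negative mass at most $m$ and cost at most $\cN$. Then
\[
\cN\ge\tau^2\eps^{-2}\min_{0\le i\le k}q_i\sigma_{i-1}^2.
\]
\end{proposition}

\begin{proof}
Fix $0\le i\le k$ and let $\cJ_i=\{j:Q_j\ge q_i\}$. This set is $\cF$-measurable and $\bbE|\cJ_i|\le\cN/q_i$. By (a), $\|\sum_j\pm F_{j,i'}\|\le2/\sigma_{i'}$ for every $i'$ and every choice of signs.

\emph{The labels in $\cJ_i$ carry almost unit mass at scale $i$.} Testing with $\sum_jF_{j,i}$ and using (b) gives
\[
\bbE\sum_j\hat\pi(F_{j,i})\ge1-\tau-2\eps/\sigma_i\ge1-3\tau.
\]
Testing with the constant function gives $\bbE|\hat\pi|(\bbR^d)\le1+\eps+2m\le2m+2$. Conditioning on $\cF$ and using (c),
\[
\bbE\sum_{j\notin\cJ_i}|\hat\pi|(F_{j,i})\le\tau\,\bbE\sum_j|\hat\pi|(R_j)\le(2m+2)\tau.
\]
Therefore
\begin{equation}\label{eq:fine}
\bbE\sum_{j\in\cJ_i}\hat\pi(F_{j,i})\ge1-(2m+5)\tau.
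\end{equation}

\emph{The same labels carry little mass at scale $i-1$.} Test with $\sum_j\pm F_{j,i-1}$ and average the squared error over the signs. The cross terms vanish, so
\[
\bbE\sum_j\big((\hat\pi-\pi)(F_{j,i-1})\big)^2\le4\eps^2/\sigma_{i-1}^2.
\]
By (b), $\sum_j\pi(F_{j,i-1})^2\le\max_j\pi(R_j)\le\eps^2/\sigma_{i-1}^2$. Hence $\bbE\sum_j\hat\pi(F_{j,i-1})^2\le9\eps^2/\sigma_{i-1}^2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:coarse}
\bbE\sum_{j\in\cJ_i}\hat\pi(F_{j,i-1})\le3\eps\Big(\frac{\cN}{q_i\sigma_{i-1}^2}\Big)^{1/2}.
\end{equation}

\emph{The negative contributions of different scales add.} Define
\[
g=\sum_{i=0}^k\sum_{j\in\cJ_i}(F_{j,i-1}-F_{j,i}).
\]
Every term is non-negative, and the terms with label $j$ sum to at most $F_{j,-1}$. Thus $0\le g\le1$, and $\hat\pi^-(\bbR^d)\ge-\hat\pi(g)$. By \eqref{eq:fine} and \eqref{eq:coarse},
\[
\frac m{k+1}\ge1-(2m+5)\tau-3\eps\Big(\frac{\cN}{\min_iq_i\sigma_{i-1}^2}\Big)^{1/2}.
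\]
Since $1-m/(k+1)=(8m+8)\tau$, the last term is at least $3\tau$ in absolute value. This is the claim.
\end{proof}

\subsection{Hard Models for a Fixed Driver}

In these models $S=(X^1,X^2,X^3)$ moves through a fine grid. In each cell that it visits, $X^4$ pushes the signal in a hidden direction. An algorithm cannot imitate the final state without finding many of these directions. For $\delta>0$ and $p\in\bbZ^3$, define
\[
\varphi_p^\delta(s)=(\delta-|s-\delta p|_\infty)_+,\qquad I_p^\delta=\int_0^n\varphi_p^\delta(S_{t-})\,dX_t^4.
\]
At each point $s$, at most eight of the functions $\varphi_p^\delta$ are non-zero.

\begin{lem}\label{lem:occ}
Under Assumption \ref{ass:nondeg} there is a $c_1\in(0,1]$, depending only on $\alpha$ and $c_0$, with the following property. If $0<u<1$, $\lambda\ge32/(c_1u^2)$ and $\delta=\lambda^{-1/\alpha}$, then
\[
\Xi:=\sum_{p\in\bbZ^3}\big(\delta^{-2}|I_p^\delta|\wedge1\big)^2\quad\text{satisfies}\quad\bbP(\Xi\le c_1u\lambda)\le u.
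\]
\end{lem}

\begin{proof}
Note that $\delta\le1/2$. Let $O_p$ be the time in $[0,1]$ that $S$ spends in the cube $\delta p+[-\delta/2,\delta/2)^3$, so that $\sum_pO_p=1$. By Fourier inversion, each component of $S_t$ has a density bounded by $Ct^{-1/\alpha}$ for $t\le1$. Since $3/\alpha>1$,
\[
\bbE\sum_pO_p^2\le2\int_0^1\bbP(|S_t|_\infty\le\delta)\,dt\le2\int_0^1\min\{1,C\delta^3t^{-3/\alpha}\}\,dt\le C/\lambda.
\]
So $\sum_pO_p^2\le C/(u\lambda)$ on an event $\Omega_0$, determined by $S$, of probability at least $1-u/2$. On $\Omega_0$ the Cauchy--Schwarz inequality gives
\[
\sum_p(\lambda O_p\wedge1)\ge\sum_p\frac{\lambda O_p}{1+\lambda O_p}\ge\Big(\lambda^{-1}+\sum_pO_p^2\Big)^{-1}\ge cu\lambda.
\]

Now condition on $S$, which is independent of $X^4$. Only finitely many terms of $\Xi$ can then be non-zero. On the cube with index $p$ we have $\delta^{-2}\varphi_p^\delta\ge1/(2\delta)\ge1$. Assumption \ref{ass:nondeg} therefore gives
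\[
\big|\bbE[\exp(\mathrm i\delta^{-2}I_p^\delta)\mid S]\big|\le\exp(-c_02^{-\alpha}\lambda O_p).
\]
Since $x^2\wedge1\ge(1-\cos x)/2$, we obtain $\bbE[\Xi\mid S]\ge c\sum_p(\lambda O_p\wedge1)\ge2c_1u\lambda$ on $\Omega_0$. This fixes $c_1$.

Split $\bbZ^3$ into its eight classes modulo $2$. Within a class the sets $\{\varphi_p^\delta>0\}$ are disjoint, so the $I_p^\delta$ are conditionally independent. The terms of $\Xi$ lie in $[0,1]$, and so $\operatorname{Var}(\Xi\mid S)\le8\,\bbE[\Xi\mid S]$. On $\Omega_0$, Chebyshev's inequality yields
\[
\bbP(\Xi\le c_1u\lambda\mid S)\le\frac{32}{\bbE[\Xi\mid S]}\le\frac{16}{c_1u\lambda}\le\frac u2.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:free}
The lower bound of Theorem \ref{thm:main} holds.
\end{proposition}

\begin{proof}
\emph{Scales.} Let $E=E_k(0)$ and assume $\eps^{2-E}\ge32c_1^{-2}\tau^{-10}$. Put $\eps'=\eps/(\sqrt{c_1}\tau^3)$. Since $2<E\le4$,
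\begin{equation}\label{eq:l0}
(\eps')^{2-E}\ge c_1\tau^6\eps^{2-E}\ge32/(c_1\tau^4).
\end{equation}
In particular $\eps'<1$. Define $\lambda_i$ by \eqref{eq:rates}, with $\theta=0$ and $\eps'$ in place of $\eps$. Then $\lambda_i\lambda_{i-1}^{-\beta}=\lambda_0=(\eps')^{2-E}$. Set $\sigma_{-1}=1/2$ and, for $0\le i\le k$,
\[
\delta_i=\lambda_i^{-1/\alpha},\qquad
\sigma_i=\sqrt{c_1}\,\tau^2\lambda_i^{-\beta/2}=\sqrt{c_1\lambda_i}\,\tau^2\delta_i^2,\qquad
q_i=c_1\tau^4\lambda_i/16.
\]
The $\sigma_i$ decrease and $\sigma_k=\eps/\tau$. By \eqref{eq:l0}, Lemma \ref{lem:occ} applies to each $\lambda_i$ with $u=\tau^2$. Hence there is a finite set $\Gamma\subset\bbZ^3$ such that
\begin{equation}\label{eq:box}
\bbP\Big(\sum_{p\in\Gamma}\big(\delta_i^{-2}|I_p^{\delta_i}|\wedge1\big)^2\le c_1\tau^2\lambda_i\Big)\le2\tau^2,\qquad0\le i\le k.
\end{equation}

\emph{The model.} Let $N=\lceil\eps^{-2}\rceil$, and let $D$ be a large integer, to be chosen last. The state is $y=(\xi,s,w)$, where $\xi\in\bbR^N$, $s\in\bbR^3$, and $w$ has coordinates $w^{i,p,u}$ for $0\le i\le k$, $p\in\Gamma$ and $1\le u\le D$. Write $e_j$ and $e_{i,p,u}$ for the basis vectors. The initial law is uniform on the $N$ points $(e_j,0,0)$. Put
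\[
\psi_j(y)=(1-2|\xi-e_j|)_+,\qquad R_j=\{\psi_j>0\}.
\]
Let the variables $U(j,i,p)$ be independent and uniform on $\{1,\dots,D\}$, and define
\[
a(y)x=\big(0,(x^1,x^2,x^3),v(y)x^4\big),\qquad
v(y)=\tau\sum_{j=1}^N\psi_j(y)\sum_{i=0}^k\sum_{p\in\Gamma}\varphi_p^{\delta_i}(s)\,e_{i,p,U(j,i,p)}.
\]
The inner double sum has norm at most $\sqrt{2(k+1)}$ and Lipschitz constant at most $4\sqrt{k+1}$. Thus $|v|$ and $\operatorname{Lip}(v)$ are at most $7\tau\sqrt{k+1}\le1$, and Assumption \ref{ass:main}(i) holds. An evaluation in $R_j$ is charged to $j$. It reveals at most eight variables $U(j,i,\cdot)$ for each $i$. An evaluation outside all the $R_j$ reveals nothing.

If $Y_0=(e_j,0,0)$, then $Y_n=(e_j,S_n,W)$, where $W^{i,p,U(j,i,p)}=\tau I_p^{\delta_i}$ and all other coordinates of $W$ are zero. The law of $|W|$ does not depend on $j$, $D$ or $U$. Choose $r_0$ with $\bbP(|W|>r_0)\le\tau/2$.

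\emph{Test functions.} Define the $1$-Lipschitz functions
\[
H_{j,i}(y)=\Big(\sum_{p\in\Gamma}\big(|w^{i,p,U(j,i,p)}|\wedge\tau\delta_i^2\big)^2\Big)^{1/2},
\]
and set $F_{j,-1}=\psi_j$ and
\[
F_{j,i}=\min\big\{\psi_j,\ (r_0+1-|w|)_+,\ H_{j,0}/\sigma_0,\dots,H_{j,i}/\sigma_i\big\}.
\]
Condition (a) of Proposition \ref{prop:count} is immediate.

For (b), we have $\pi(R_j)=1/N\le\eps^2$. Suppose that the signal starts with label $j$. Outside the event in \eqref{eq:box}, $H_{j,i}(Y_n)\ge\sigma_i$. Hence $F_{j,k}(Y_n)=1$ with probability at least $1-2(k+1)\tau^2-\tau/2\ge1-\tau$.

For (c), we may assume $|w|\le r_0+1$. On $\{Q_j<q_i\}$, at most $8q_i$ of the variables $U(j,i,\cdot)$ are revealed, and each contributes at most $\tau^2\delta_i^4$ to $H_{j,i}^2$. Any other index $p$ contributes at most $D^{-1}\sum_u|w^{i,p,u}|^2$ in conditional mean. Therefore
\[
\bbE[H_{j,i}(y)^2\mid\cF]\le8q_i\tau^2\delta_i^4+\frac{(r_0+1)^2}D=\frac{\tau^2\sigma_i^2}2+\frac{(r_0+1)^2}D.
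\]
Choosing $D\ge2(r_0+1)^2/(\tau\sigma_k)^2$ proves (c).

Finally, $q_i\sigma_{i-1}^2\ge c\tau^8\lambda_0$ for every $i$. Proposition \ref{prop:count} and \eqref{eq:l0} give $\cN\ge c\tau^{10}\eps^{-2}\lambda_0\ge c\tau^{16}\eps^{-E}$.
\end{proof}

\subsection{Hard Models in Fixed Dimension}

Here there is no room to hide directions. Instead, for each scale a Poisson process steps through a row of bumps with random signs, and one coordinate of the signal records their sum.

\begin{proposition}\label{prop:fixed}
The lower bound of Theorem \ref{thm:fixed} holds.
\end{proposition}

\begin{proof}
Let $\theta=2/(d+2)$ and suppose $\theta\beta^{k+1}<1$, so that $E=E_k(\theta)>2$. Constants may depend on $m,d,n,\alpha$, and $\eps$ is taken sufficiently small.

\emph{Scales.} Define $\lambda_i$ by \eqref{eq:rates} with $5\eps/\tau^2$ in place of $\eps$. Set $h=1/\lceil\eps^{-\theta}\rceil$, $\sigma_{-1}=h/8$ and, for $0\le i\le k$,
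\[
\delta_i=\lambda_i^{-1/\alpha},\qquad
\sigma_i=\frac\tau5\lambda_i^{-\beta/2}=\frac\tau5\delta_i^2\sqrt{\lambda_i},\qquad
p_i=\lfloor\lambda_i/2\rfloor,\qquad q_i=p_i/2.
\]
We have $h^2\asymp\lambda_{-1}^{-\beta}$, so \eqref{eq:balance} gives $\lambda_0h^2\asymp\eps^{2-E}\to\infty$. Since $\alpha\le1$,
\begin{equation}\label{eq:small}
\delta_i\le1/\lambda_i=o(h^2),\qquad0\le i\le k.
\end{equation}
In particular $\sigma_{-1}\ge\sigma_0\ge\dots\ge\sigma_k=\eps/\tau$.

\emph{The initial law.} Since $\beta\ge3$, we have $d>2\cdot3^{k+1}-2\ge3(k+1)$. Choose distinct coordinate indices $c(i),w(i),r(i)$ for $0\le i\le k$. For labels $j\in\{0,\dots,h^{-1}-1\}^d$, put
\[
z_j=hj+\frac{h^2}8\sum_{i=0}^kj_{c(i)}e_{r(i)},
\]
and let $\pi_0$ be uniform on these points. Let $\Pi$ delete the coordinates $c(0),\dots,c(k)$. For $j\ne j'$,
\[
|z_j-z_{j'}|_\infty\ge7h/8,\qquad|\Pi(z_j-z_{j'})|_\infty\ge h^2/8.
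\]
The functions $\phi_j(y)=\min\{1,(2-40h^{-2}|\Pi(y-z_j)|_\infty)_+\}$ therefore have disjoint supports.

\emph{The dynamics.} The driver has $k+1$ components $\delta_iP^i$, where the $P^i$ are independent Poisson processes of rates $\lambda_i$. Let the $U(j,i,p)$ be independent uniform signs. Column $i$ of $a(y)$ is $e_{c(i)}+v_i(y)e_{w(i)}$, where
\[
v_i(y)=\sum_j\phi_j(y)\sum_{p=1}^{p_i}U(j,i,p)\big(\delta_i/2-|(y-z_j)_{c(i)}-p\delta_i|\big)_+.
\]
By \eqref{eq:small}, $|a|$ and $\operatorname{Lip}(a)$ are at most $2$, and $|z_j|\le\sqrt d$. Component $i$ contributes $\lambda_i\le r^{-\alpha}$ to Pruitt's function if $r<\delta_i$. Otherwise it contributes at most $2\lambda_i\delta_i/r\le2r^{-\alpha}$. Moreover $\lambda_i\delta_i\le1$. As $K\ge d\ge3(k+1)$, the model belongs to the class.

An evaluation at $y$ is charged to $j$ if $\phi_j(y)>0$. It reveals at most one sign $U(j,i,\cdot)$ for each $i$.

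Suppose $Y_0=z_j$. While $\phi_j(Y)=1$, a jump of $P^i$ from $p$ to $p+1$ changes coordinate $w(i)$ by $U(j,i,p)\delta_i^2/2$ if $1\le p\le p_i$, and leaves it unchanged otherwise. The total displacement is at most $p_i\delta_i^2/2\le\delta_i=o(h^2)$, so $\phi_j(Y)=1$ at all times. On $\{P_n^i>p_i\}$ we therefore have
\[
(Y_n-z_j)_{w(i)}=\Delta_{j,i}:=\frac{\delta_i^2}2\sum_{p=1}^{p_i}U(j,i,p).
\]

\emph{Test functions.} Let $\bar z_j=z_j+n\sum_i\lambda_i\delta_ie_{c(i)}$ and $R_j=\{|y-\bar z_j|_\infty<h/4\}$. Define
\[
\psi_j(y)=\min\{1,(2-8|y-\bar z_j|_\infty/h)_+\},\qquad
\chi_{j,i}(y)=\big(1-|(y-z_j)_{w(i)}-\Delta_{j,i}|/\sigma_i\big)_+,
\]
and set $F_{j,-1}=\psi_j$ and $F_{j,i}=\min\{\psi_j,\chi_{j,0},\dots,\chi_{j,i}\}$. Condition (a) of Proposition \ref{prop:count} is immediate.

For (b), fix the path of the driver. All starting points undergo the same translation up to $o(h)$, so at most one of them ends in a given $R_j$. Hence $\pi(R_j)\le h^d\le\eps^2/h^2$. Next, $\delta_iP_n^i$ has variance $n\lambda_i\delta_i^2=o(h^2)$, and $\bbP(P_n^i>p_i)\to1$. A signal started at $z_j$ thus satisfies $F_{j,k}(Y_n)=1$ with probability tending to one, uniformly in $j$ and $U$.

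For (c), note that on $\{Q_j<q_i\}$ at least $p_i/2\ge\lambda_i/5$ of the signs in $\Delta_{j,i}$ are not revealed. A sum of $t$ independent uniform signs takes each value with probability at most $t^{-1/2}$, and the possible values of $\Delta_{j,i}$ are $\delta_i^2$ apart. Therefore
\[
\bbE[\chi_{j,i}(y)\mid\cF]\le\Big(1+\frac{2\sigma_i}{\delta_i^2}\Big)\sqrt{\frac5{\lambda_i}}=\sqrt{\frac5{\lambda_i}}+\frac{2\tau}{\sqrt5}\le\tau.
\]

Finally, $q_i\sigma_{i-1}^2\asymp\lambda_i\lambda_{i-1}^{-\beta}\asymp\eps^{2-E}$ for every $i$. Proposition \ref{prop:count} gives $\cN\ge c\eps^{-E}$.
\end{proof}

\end{document}
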